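# From Minimax Linear Estimation to Arbitrary Estimands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax linear weights can estimate linear functionals of a regression function efficiently without using the distribution of the design. We show that the optimization problem behind these weights also governs nonlinear estimation. For two Gaussian linear experiments on a convex parameter set, let $\Delta$ measure how far minimax linear estimators in the first fall short of the linear statistics of the second. Every Hilbert-valued statistic of the second then has a counterpart in the first with at most $e^{\Delta}$ times its mean squared error, at every parameter and about every target. No factor below $e^{\Delta/2}$ is possible. Tests and scalar limit distributions carry over when $\Delta\to0$, although the Le Cam deficiency need not vanish.

We apply this to regression over an absolutely convex class whose sup-norm covering numbers satisfy $\int u\log N(u)\,du<\infty$. For every design distribution and every known functional of the regression function, knowing the design distribution is worth a vanishing fraction of the sample in the minimax sense. This holds with Gaussian noise. When only a bound on the noise variance is known, it holds for bounded functionals under squared error, up to an exponentially small term. The entropy condition is necessary for boxes, and a Donsker condition cannot replace it.

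## 1 Introduction

Let $Z_1,\dots,Z_n$ be independent draws from an unknown distribution $P$, and let $Y_i=m(Z_i)+\varepsilon_i$ with mean-zero noise. The goal is to estimate a quantity $\psi(m)$. In an observational study, $Z_i=(X_i,W_i)$ consists of covariates and a treatment, and $P$ includes the propensity score.

Hirshberg and Wager (2021) showed that $P$ need not be modeled when $\psi$ is linear and continuous. Under Donsker conditions, weights that are minimax for the realized design perform as well as weights computed from $P$. We ask whether this is special to linear functionals. The following estimands lie outside their theory.

**Example 1 (Value of the best treatment rule).** For a target population $Q$, take $\psi(m)=\int\max\{m(x,0),m(x,1)\}\,dQ(x)$. This is not differentiable when the treatment has no effect on part of the population.

**Example 2 (Best dose).** With a continuous treatment, take a maximizer of $w\mapsto\int m(x,w)\,dQ(x)$, or the whole dose-response curve.

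**Example 3 (Composite tests).** Let $\psi(m)\in\{0,1\}$ indicate which of two sets contains $m$. For instance, the treatment effect may be constant on one and have variance at least $\rho$ on the other.

For problems like these there is in general no Riesz representer to imitate and no formula for the optimal risk. Our main result makes both unnecessary: if one Gaussian experiment can match another on linear functionals, it can match it on all estimands. Under an entropy condition, it follows that $P$ is asymptotically dispensable in all of these examples.

### 1.1 From Linear to Nonlinear Estimands

Let $\mathcal F$ be an absolutely convex subset of a real vector space. Let the parameter $m$ range over a set $\mathcal M$ with $\mathcal M-\mathcal M\subseteq2\mathcal F$. The leading case is $\mathcal M=\hat m+\mathcal F$ for a pilot estimate $\hat m$. Any convex $\mathcal M$ is covered by taking $\mathcal F=(\mathcal M-\mathcal M)/2$.

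A linear map $A$ into a separable Hilbert space defines a *Gaussian experiment*, in which we observe $Y_A=Am+\text{standard white noise}$. Regression with a fixed design and $N(0,\sigma^2)$ errors is the case $Am=(m(z_i)/\sigma)_{i\le n}$.

Suppose we have experiment $A$ and would like to have experiment $B$. For a unit vector $g$, experiment $B$ estimates $\langle g,Bm\rangle$ without bias and with variance one. In experiment $A$, weights $\gamma$ estimate it with variance $\|\gamma\|^2$ and maximal bias
$$I_g(\gamma)=\sup_{f\in\mathcal F}\{\langle\gamma,Af\rangle-\langle g,Bf\rangle\}$$
over $\mathcal F$. Define $\Delta$ to be the infimum of those $D>0$ for which
$$\min_\gamma\big\{\|\gamma\|^2+I_g^2(\gamma)/D\big\}\le1\quad\text{for every unit vector }g.\tag{1}$$
Thus $\Delta$ is small when minimax linear estimators in $A$ keep up with $B$ even over the much larger class $\mathcal F/\sqrt\Delta$. By duality (Lemma 8),
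$$\Delta=\sup_{f\in\mathcal F}\big\{\|Bf\|^2-\|Af\|^2\big\}.\tag{2}$$

Statistics may be randomized throughout.

**Theorem 1.** *Let $A$ and $B$ be Gaussian experiments, let $\mathcal M-\mathcal M\subseteq2\mathcal F$, and suppose $\Delta<\infty$.*

*(i) Let $T$ be a statistic of $Y_B$ with values in a closed convex subset $K$ of a separable Hilbert space $H$. There is a $K$-valued statistic $S$ of $Y_A$ such that*
$$\mathbb E_m\|S-t\|^2\le e^{\Delta}\,\mathbb E_m\|T-t\|^2\quad\text{for all }m\in\mathcal M,\ t\in H.\tag{3}$$

*(ii) Let $T$ take values in $\{1,\dots,k\}$. There is a statistic $S$ of $Y_A$ with values in the same set such that*
$$\mathbb P_m(S=a)\le e^{\Delta+2\sqrt{\Delta\log k}}\ \mathbb P_m(T=a)\quad\text{for all }m\in\mathcal M,\ a\le k.$$

*(iii) Suppose $\mathcal M-\mathcal M=2\mathcal F$. Let $R_A$ and $R_B$ be the minimax mean squared errors for a real estimand on a subset of $\mathcal M$. The supremum of $R_A/R_B$, over all subsets and estimands with $0<R_B<\infty$, lies between $e^{\Delta/2}$ and $e^{\Delta}$.*

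The bound (3) involves no dimension and no smoothness of $T$. Since it holds for every target $t$, it also preserves means and distributions.

**Corollary 2.** *Under the assumptions of Theorem 1, the following hold.*

*(i) If $T$ has finite variance under $m$, the statistic in (3) satisfies $\|\mathbb E_mS-\mathbb E_mT\|^2\le(e^\Delta-1)\operatorname{Var}_mT$. In particular, every power function in $B$ is matched in $A$ to within $\frac12\sqrt{e^\Delta-1}$, uniformly on $\mathcal M$.*

*(ii) For real $T$ and $h>0$, there is a real statistic $S$ such that, for all $m\in\mathcal M$ and all bounded intervals $U$,*
$$\mathbb P_m\{\operatorname{dist}(S,U)\le h/2\}\ge\mathbb P_m(T\in U)-\sqrt{(|U|/h+2)(e^\Delta-1)}.$$

*(iii) Consider a sequence of such settings with $\Delta_n\to0$, real statistics $T_n$, and scales $r_n>0$. There are statistics $S_n$ such that, whenever $(T_n-t_n)/r_n$ converges in distribution along a sequence of parameters and centerings, $(S_n-t_n)/r_n$ has the same limit.*

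### 1.2 Definitions

We return to regression, with $\mathcal F$ an absolutely convex set of measurable functions on an arbitrary measurable space. Let $N(u)$ be the number of sup-norm balls of radius $u$, with measurable centers, needed to cover $\mathcal F$. Write $Pf=\int f\,dP$, and let $P_n$ be the empirical distribution.

A *problem* consists of a subset $\mathcal M\subseteq\mathcal F$ and a known map $\psi$ from $\mathcal M$ to a separable Hilbert space. We do not require $\mathcal M$ to be convex or $\psi$ to be continuous, and both may change with $n$.

### 1.3 Setting

Fix $\sigma>0$ and write $Z=(Z_1,\dots,Z_n)$. We compare three minimax mean squared errors over $m\in\mathcal M$.

- The *oracle risk* $R_n^\star$ allows the estimator to use $P$. The errors are independent $N(0,\sigma^2)$, and the risk is averaged over the design.
- The *conditional risk* $R(Z)$ is the minimax risk given the realized design, with the same errors.
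- The *robust conditional risk* $\bar R(Z)$ also takes the worst case over all independent mean-zero errors with variances at most $\sigma^2$.

The last two risks, and the rules attaining them, make no reference to $P$. For real $\psi$, define $\alpha_n^\star(r)$ and $\alpha(r;Z)$ like $R_n^\star$ and $R(Z)$, with the loss $1\{|\hat\psi-\psi(m)|>r\}$. This loss covers fixed-length confidence intervals and tests. Expectations of $\bar R(Z)$ are understood as outer expectations.

**Theorem 3.** *Suppose that $\mathcal F$ is absolutely convex and*
$$\int_0^\infty u\log N(u)\,du<\infty.\tag{4}$$
*Let $P$ be any distribution, let $\epsilon\in(0,1)$, and put $n'=\lfloor(1-\epsilon)n\rfloor$.*

*(i) With probability tending to one, simultaneously for all problems,*
$$R(Z)\le(1+\epsilon)R^\star_{n'},$$
*and, for all real-valued problems and all $r>0$,*
$$\alpha\big((1+\epsilon)r;Z\big)\le\alpha^\star_{n'}(r)+\epsilon.$$

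*(ii) There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all problems with $\sup_{\mathcal M}\|\psi\|\le1$,*
$$\mathbb E\,\bar R(Z)\le(1+\epsilon)R^\star_{n'}+e^{-cn}.$$

*For any distribution $P_0$ and $c_0>0$, both statements hold uniformly over $P\ll P_0$ with $P\ge c_0P_0$.*

The uniformity covers all propensity scores that satisfy a given strict overlap bound, for a fixed covariate distribution.

**Remark 1.** Condition (4) holds whenever $\log N(u)\lesssim u^{-\rho}$ with $\rho<2$, as for Hölder balls on $[0,1]^d$ with smoothness above $d/2$. It also holds for the periodic Barron class, however large the dimension (Proposition 7). The design may be discrete, singular, or without overlap. Any such difficulty is shared by the oracle.

**Remark 2.** Some estimands depend on $P$, in the form $\psi(m)=Ph(\cdot,m)$ with $h$ bounded and possibly nonlinear in $m$. One can then use the conditionally minimax rule for $P_nh(\cdot,m)$. By two applications of the triangle inequality, its conditional root mean squared error for $\psi$ is at most $\bar R(Z)^{1/2}+2\sup_m|(P_n-P)h(\cdot,m)|$.

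**Remark 3.** These are statements about attainable risk, and we give no efficient algorithm for the estimators. Theorem 3(ii) also takes the variance bound as given. Unlike the result of Hirshberg and Wager for linear functionals, it does not adapt to an unknown variance function.

### 1.4 Comparison with Minimax Linear and Debiased Estimation

Donoho (1994) showed that affine estimators are nearly minimax for a linear functional on a convex set, and Armstrong and Kolesár (2018) developed the corresponding theory of inference. Those results compare estimators within one experiment. Theorem 1 uses the same linear problem to compare two experiments, for estimands whose optimal estimators may be far from linear.

The guarantee of Hirshberg and Wager has been extended to unaugmented weights (Hirshberg, Maleki and Zubizarreta, 2019). Related bounds are now available for black-box learners (Gu, Yin, Cai and Fan, 2026; Gu, 2026). Higher order influence functions give efficiency without assumptions on the smoothness of the covariate density (Liu, Mukherjee, Newey and Robins, 2017). All of these arguments rest on an expansion of a smooth estimand. In the other direction, Robins and Ritov (1997) showed that knowing the propensity score can be decisive when $m$ is unrestricted. Theorems 3 and 6 give a condition on the class alone, sharp for boxes, under which that knowledge has no first-order value for any estimand.

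### 1.5 Comparison with Asymptotic Equivalence

When $\Delta=0$, experiment $B$ can be simulated from $A$ by a linear map and added noise (Hansen and Torgersen, 1974). Approximate simulation in total variation is the basis of asymptotic equivalence. For regression, see Brown and Low (1996), Brown, Cai, Low and Zhang (2002), Reiß (2008), and Jirak, Meister and Rohde (2026). These results cover all bounded losses, for particular smoothness classes and regular designs.

If $\mathcal F$ is an ellipsoid, the weights in (1) are linear in $g$ and yield such a simulation. For general $\mathcal F$ they are nonlinear in $g$, and Proposition 7 shows that no simulation need exist when $\Delta\to0$. Theorem 1 therefore cannot be derived from a bound on the Le Cam deficiency.

A closer analogue is the "less noisy" order on channels, which Makur and Polyanskiy (2018) characterized by $\chi^2$-divergences. Our proof uses an interpolation of Sudakov–Fernique type. It also uses the derivative of the Bayes risk in a Gaussian channel, familiar from Guo, Wu, Shamai and Verdú (2011) and from stochastic localization. To our knowledge, the comparison (3) is new.

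## 2 Estimating Arbitrary Functionals

The proof of Theorem 1 has three steps.

**Step 1.** Fix a prior on pairs $(m,t)$, and trade information from $B$ for information from $A$ in infinitesimal increments. For real $t$ and unconstrained estimators, an increment from $A$ lowers the posterior variance of $t$ at expected rate $\|Ac\|^2$. Here $c$ is the posterior covariance of $t$ and $m$. An increment from $B$ is worth $\|Bc\|^2$.

**Step 2.** However $t$ depends on $m$, the covariance $c$ lies in $\mathcal F$ scaled by the posterior standard deviation of $t$. By (2), the Bayes risk grows along the trade at relative rate at most $\Delta$.

**Step 3.** The minimax theorem turns a comparison for every prior into a single statistic that works at every $(m,t)$.

Complete proofs are in the appendices.

### 2.1 Finite sample results without Gaussian noise

A non-Gaussian observation cannot be divided into infinitesimal parts. We instead reveal the observations in random order, which leads to a version of (2) averaged over subsamples.

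**Theorem 4.** *Fix $z_1,\dots,z_n$. Let $\mathcal M-\mathcal M\subseteq2\mathcal F$, with $|f(z_i)|\le b$ for all $f\in\mathcal F$ and all $i$. Let $B$ be a Gaussian experiment, $\kappa\in(0,1)$, and $\tau^2>\sigma^2+b^2$. Let $J_q\subseteq\{1,\dots,n\}$ contain each index independently with probability $q$, and put*
$$\Delta^*=\int_\kappa^1\mathbb E\sup_{f\in\mathcal F}\Big\{\frac{\|Bf\|^2}{1-\kappa}-\frac1{q\tau^2}\sum_{i\in J_q}f(z_i)^2\Big\}\,dq.$$
*Suppose $\Delta^*<\infty$. For every statistic $T$ of $Y_B$ with values in a bounded closed convex set $K\subseteq H$, there is a $K$-valued statistic $S$ of $Y_1,\dots,Y_n$ with*
$$\mathbb E\|S-t\|^2\le e^{\Delta^*}\,\mathbb E_m\|T-t\|^2.$$
*This holds for all $t\in K$, all $m\in\mathcal M$, and all independent $Y_i$ with means $m(z_i)$ and variances at most $\sigma^2$.*

Augmentation enters through $b$. Subtracting a uniformly consistent pilot makes $b$ small, so that $\tau^2$ can be taken close to $\sigma^2$.

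### 2.2 Nonparametric asymptotics

To deduce Theorem 3, we compare both the oracle's design and the realized design with white noise in $L_2(P)$. The next lemma bounds the resulting values of $\Delta$ and $\Delta^*$.

**Lemma 5.** *Let $\mathcal G$ be a class of measurable functions that is bounded by $b>0$ and satisfies (4). Fix $\kappa\in(0,1)$. With $J_q$ independent of $Z$, let $\mu_n=\sum_{i\in J_q}\delta_{Z_i}$, $\mu=qnP$, and*
$$\Xi_q=\sup_{f\in\mathcal G}\max\big\{0,\ (1-\kappa)\mu f^2-\mu_nf^2,\ (1-\kappa)\mu_nf^2-\mu f^2\big\}.$$
*Then $\mathbb E\exp\{\kappa\,\Xi_q/(10b^2)\}\to1$ as $n\to\infty$. The convergence is uniform over $q\in[\kappa,1]$ and over $P\ll P_0$ with $P\ge c_0P_0$.*

The sums are not divided by $n$. The lemma thus compares empirical and population norms down to a scale of $o(n^{-1/2})$.

### 2.3 High dimensional asymptotics

Theorem 1 also applies to classes that change with $n$. Let $m(z)=z^T\beta$ with $\beta\in\mathbb R^p$, $p\ge2$, and Gaussian errors. Suppose $Z_i=\Sigma^{1/2}U_i$, where $\Sigma_{jj}\le1$ and the $U_i$ are isotropic with bounded sub-Gaussian norm. Let $\mathcal F=\{z\mapsto z^T\beta:\|\beta\|_1\le s_{\mathcal F}\}$.

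The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) gives
$$\mathbb E\sup_{f\in\mathcal F}\big|(nP_nf^2)^{1/2}-(nPf^2)^{1/2}\big|\lesssim s_{\mathcal F}\sqrt{\log p}.$$
Take $A$ to be the realized design and $B\beta=\sqrt{(1-\epsilon)n}\,\Sigma^{1/2}\beta/\sigma$. Since $(1-\epsilon)x^2-y^2\le(x-y)^2/\epsilon$, we get $\Delta=O_P(s_{\mathcal F}^2\log p)$ for fixed $\epsilon$ and $\sigma$.

Hirshberg and Wager require a pilot with $\ell_1$ error $s_{\mathcal F}\ll1/\sqrt{\log p}$ for one linear functional. In the present setting, the same condition transfers every estimator from $B$, on the set $\hat m+\mathcal F$ around a pilot fitted on an independent sample.

### 2.4 The role of the entropy condition

Consider missing outcomes with $Z=(X,W)\in\mathbb N\times\{0,1\}$ and propensity score $e(j)=P(W=1\mid X=j)$. Given $a_j\in(0,1]$, let $\mathcal F$ be the box of functions $m(j,w)=w\beta_j$ with $|\beta_j|\le a_j$.

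**Theorem 6.** *This class satisfies (4) if and only if $\sum_ja_j^2<\infty$. If the sum diverges, there are a distribution of $X$, sample sizes $n_l\to\infty$, and linear functionals $\psi_l$ with the following properties for propensity scores in $[1/4,3/4]$.*

*(i) The class $\mathcal F$ is Donsker.*

*(ii) With $n_l$ observations and known $e$, the minimax mean squared error for $\psi_l$ is $O(l^5)$, uniformly in $e$ and in noise of variance at most $\sigma^2$.*

*(iii) For each fixed integer $L\ge1$, with $Ln_l$ observations, Gaussian noise and unknown $e$, it is at least $cl^6$ for large $l$.*

For boxes, then, knowing the propensity score is either worth a vanishing fraction of the sample for every estimand, or worth more than any constant multiple of it for some sequence of estimands.

### 2.5 Transfer without simulation

Let $\mathcal F$ be the periodic Barron class of real functions on $[0,1]^d$ whose Fourier coefficients satisfy $\sum_{j\in\mathbb Z^d}(1+|j|)|\hat f_j|\le1$. Take $\sigma=1$, and let $B_nm=\sqrt n\,m\in L_2[0,1]^d$.

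**Proposition 7.** *Let $d\ge3$. This class satisfies (4). Moreover, for each $L\ge1$ there is a $c>0$ such that, for large $n$ and every design with at most $Ln$ points, no Markov kernel takes the Gaussian regression data to within total variation $c$ of $Y_{B_n}$ for all $m\in\mathcal F$.*

By Lemma 5, a uniform random design with $2n$ points has $\Delta\to0$ in probability relative to $B_n$. Each estimator and each test can be transferred, although the white noise data cannot be simulated.

## 3 The Value of the Best Treatment Rule

As an illustration, consider Example 1 with $X$ and $Q$ uniform on $[0,1]$. Suppose that $m(\cdot,0)$ and $m(\cdot,1)$ lie in a ball of the Besov space $B^s_{p,\infty}$, with $1\le p<\infty$ and $s>\max(1/2,1/p)$. Let the propensity score be an unknown measurable function with values in $[\eta,1-\eta]$, for a fixed $\eta\in(0,1/2)$. Assume only that the noise has variance at most $\sigma^2$. Then the minimax root mean squared error is of order
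$$(n\log n)^{-s/(2s+1)}.$$

To see this, note that $\log N(u)\lesssim u^{-1/s}$, so (4) holds. The bounds (8) and (9) in Appendix B reduce the problem to white noise in $L_2(P)$. By overlap, that experiment lies between two standard white noise experiments with sample sizes of order $n$. Finally,
$$\psi(m)=\tfrac12\int\{m(x,0)+m(x,1)\}\,dx+\tfrac12\|m(\cdot,1)-m(\cdot,0)\|_1 .$$
The first term is estimable at rate $n^{-1/2}$. Han, Jiao and Mukherjee (2020, Corollary 3.1 and Theorem 3.2) showed that the displayed rate is minimax for the $L_1$ norm over these balls in white noise.

## Appendix A. Proofs of the Finite Sample Results

### A.1 Duality

**Lemma 8.** *For $D>0$, condition (1) holds if and only if $\|Bf\|^2\le\|Af\|^2+D$ for all $f\in\mathcal F$.*

*Proof.* If $\gamma$ attains (1), then symmetry of $\mathcal F$ and Cauchy–Schwarz give
$$\langle g,Bf\rangle\le\|\gamma\|\,\|Af\|+I_g(\gamma)\le(\|Af\|^2+D)^{1/2}.$$
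Take the supremum over $g$.

Conversely, let $\|\cdot\|_{\mathcal F}$ be the gauge of $\mathcal F$. By homogeneity, $\|Bf\|^2\le\|Af\|^2+D\|f\|_{\mathcal F}^2$ on the span of $\mathcal F$. The functional $(Af,f)\mapsto\langle g,Bf\rangle$ is therefore dominated by the seminorm $(y,f)\mapsto(\|y\|^2+D\|f\|_{\mathcal F}^2)^{1/2}$. A Hahn–Banach extension has the form $\langle\gamma,y\rangle+\ell(f)$, where $\ell(f)=\langle g,Bf\rangle-\langle\gamma,Af\rangle$. Its squared dual norm is $\|\gamma\|^2+I_g^2(\gamma)/D$, which is at most one. ∎

### A.2 Comparing Bayes risks

Let $\Omega$ be a finite set of states. Attach to each state a parameter $m_\omega\in\mathcal M$, a Euclidean vector $t_\omega$, and a number $w_\omega$. For a distribution $\pi$ on $\Omega$, write $\bar t=\mathbb E_\pi t$ and $\bar m=\mathbb E_\pi m$.

**Lemma 9.** *If $\xi:\Omega\to\mathbb R$ has $\mathbb E_\pi\xi=0$, then $\mathbb E_\pi[\xi m]=(\mathbb E_\pi|\xi|)\,f$ for some $f\in\operatorname{conv}\{(m_\omega-m_{\omega'})/2\}\subseteq\mathcal F$.*

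*Proof.* We may assume $\mathbb E_\pi|\xi|>0$. The positive and negative parts $\xi_\pm$ both have mean $\mathbb E_\pi|\xi|/2$. Put $m_\pm=\mathbb E_\pi[\xi_\pm m]/\mathbb E_\pi\xi_\pm$ and $f=(m_+-m_-)/2$. ∎

**Lemma 10.** *Let $\Phi(\pi)=\mathbb E_\pi w+\phi(\bar t)$ be bounded over full-support $\pi$, with $\phi$ smooth on an open set containing the corresponding means $\bar t$. Suppose that for each such $\pi$ we can write*
$$-\tfrac12\nabla^2\phi(\bar t)=\sum_lv_lv_l^T\quad\text{with}\quad\sum_l\big(\mathbb E_\pi|\langle v_l,t-\bar t\rangle|\big)^2\le C\,\Phi(\pi).$$
*Then, for any full-support prior, the posteriors in the two experiments satisfy $\mathbb E\Phi(\pi_A)\le e^{C\Delta}\,\mathbb E\Phi(\pi_B)$.*

*Proof.* By sufficiency, we may project the observations onto the finite-dimensional spans of $\{Am_\omega\}$ and $\{Bm_\omega\}$. With independent Brownian motions $W,W'$, let
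$$X_r=rAm+W_r,\qquad X'_s=sBm+W'_s.$$
Let $\pi_{r,s}$ be the posterior given these paths up to times $r$ and $s$, and put $M(r,s)=\mathbb E\Phi(\pi_{r,s})$. We must show that $M(1,0)\le e^{C\Delta}M(0,1)$.

Fix $s$. The posterior is proportional to $\pi_{0,s}(\omega)\exp\{\langle Am_\omega,X_r\rangle-r\|Am_\omega\|^2/2\}$. It has full support and satisfies the filtering equation
$$d\pi_{r,s}(\omega)=\pi_{r,s}(\omega)\,\langle A(m_\omega-\bar m),d\tilde W_r\rangle,$$
where $\tilde W$ is the innovation Brownian motion. Itô's formula gives
$$\partial_rM=-\mathbb E\sum_l\|Ac_l\|^2,\qquad c_l=\mathbb E_{\pi_{r,s}}\big[\langle v_l,t-\bar t\rangle\,m\big].\tag{5}$$
Likewise $\partial_sM=-\mathbb E\sum_l\|Bc_l\|^2$, with the same $c_l$.

The two sums depend on the $v_l$ only through the Hessian, so they are continuous functions of the posterior. They are bounded by Lemma 9 and the hypothesis. Hence the local martingale terms are martingales, and $M$ is continuously differentiable by dominated convergence. Lemma 9 and (2) now give
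$$\frac{d}{dr}M(r,1-r)=\mathbb E\sum_l\big(\|Bc_l\|^2-\|Ac_l\|^2\big)\le C\Delta\,M(r,1-r).$$
Grönwall's inequality completes the proof. ∎

### A.3 From priors to a single statistic

We use the following form of the minimax theorem.

**Lemma 11.** *Let $K\subseteq H$ be closed and convex. For each $\omega$ in an arbitrary index set, let $\mathbb P_\omega$ be a distribution dominated by a fixed probability measure $\nu$. Let $L_\omega\ge0$ be a continuous convex loss on $K$, bounded on bounded sets, and let $\rho_\omega<\infty$. Assume either that $K$ is bounded, or that $\nu=\mathbb P_{\omega_0}$ and $L_{\omega_0}=\|\cdot-t_0\|^2$ for some $\omega_0$ and $t_0$.*

*Suppose that for every finitely supported prior $\pi$, some bounded $K$-valued statistic has average risk at most $\sum_\omega\pi_\omega\rho_\omega$. Then one $K$-valued statistic $S$ satisfies $\mathbb E_\omega L_\omega(S)\le\rho_\omega$ for all $\omega$.*

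*Proof.* For $\eta>0$, let $\mathcal C_{\omega,\eta}$ be the set of $K$-valued $S\in L_2(\nu;H)$ with $\mathbb E_\omega L_\omega(S)\le\rho_\omega+\eta$.

Fix finitely many indices. The vectors that dominate the risk vector of some bounded statistic form a convex, upward closed set. If $(\rho_\omega)$ were outside its closure, a separating hyperplane would give a prior violating the hypothesis. So the sets $\mathcal C_{\omega,\eta}$ have the finite intersection property.

They are convex, and they are norm closed by Fatou's lemma, so they are weakly closed. At least one is bounded and hence weakly compact. Their intersection is therefore nonempty. ∎

### A.4 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1(i).* Take a finitely supported prior on pairs $(m,t)\in\mathcal M\times H$. The Bayes rule with values in $K$ is the projection of the posterior mean onto $K$, which is a bounded statistic. Its posterior risk is $\operatorname{Var}_\pi t+G(\bar t)$, where $G=\operatorname{dist}^2(\cdot,K)$.

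Both $G$ and
$$\|x\|^2-G(x)=\sup_{y\in K}\{2\langle x,y\rangle-\|y\|^2\}$$
are convex. Mollifying $G$ on the span of the $t_\omega$ gives smooth functions $G_\eta\ge0$ with $0\preceq\nabla^2G_\eta\preceq2I$, converging to $G$ uniformly on compact sets.

Apply Lemma 10 with $w=\|t\|^2$ and $\phi(x)=G_\eta(x)-\|x\|^2$. The matrix $-\frac12\nabla^2\phi$ has eigenvalues $\lambda_l\in[0,1]$ and orthonormal eigenvectors $e_l$. With $v_l=\sqrt{\lambda_l}\,e_l$,
$$\sum_l\big(\mathbb E_\pi|\langle v_l,t-\bar t\rangle|\big)^2\le\operatorname{Var}_\pi t\le\operatorname{Var}_\pi t+G_\eta(\bar t)=\Phi(\pi).$$
So $C=1$. Letting $\eta\to0$, the Bayes risks over $K$-valued rules satisfy
$$r_A(\pi)\le e^\Delta r_B(\pi).\tag{6}$$
Also $r_B(\pi)$ is at most the average risk of $T$. The laws of $Y_A$ are mutually absolutely continuous. Lemma 11, applied to the pairs $(m,t)$ for which the right side of (3) is finite, gives $S$.

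*Proof of (ii).* Now a state is a pair $(m,a)$, and the loss is one when the action equals $a$. Randomized rules take values in the simplex, on which this loss is linear. If some label has prior probability zero, the Bayes risk is zero. Otherwise let $t_\omega$ be the basis vector $e_{a_\omega}$, so that $x=\bar t$ lists the posterior probabilities of the labels. The posterior risk is $\min_ax_a$.

For $p>0$, put $\phi(x)=(\sum_ax_a^{-p})^{-1/p}$ and $w=0$. Then $\phi\le\min_ax_a\le k^{1/p}\phi$. With $\theta_a=x_a^{-p}/\sum_{a'}x_{a'}^{-p}$, differentiation gives
$$-\tfrac12\nabla^2\phi(x)[y,y]=\frac{p+1}4\,\phi(x)\sum_{a,a'}\theta_a\theta_{a'}\Big(\frac{y_a}{x_a}-\frac{y_{a'}}{x_{a'}}\Big)^2.$$
The variable $\langle e_a/x_a-e_{a'}/x_{a'},t\rangle$ has posterior mean zero and mean absolute value at most two. Lemma 10 therefore applies with $C=p+1$, and $r_A\le k^{1/p}e^{(p+1)\Delta}r_B$. Take the infimum over $p$ and apply Lemma 11.

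*Proof of (iii).* The upper bound follows from (i). For the lower bound, take $f\in\mathcal F$ with $\|Bf\|\ge\|Af\|$. Choose $m_\pm\in\mathcal M$ with $m_+-m_-=2f$, and let $\psi(m_\pm)=\pm1$.

In experiment $A$, a sufficient statistic is $N(\pm\|Af\|,1)$. The Bayes rule for the uniform prior has constant risk, so it is minimax. For standard normal $\xi$, its risk is
$$R_A=e^{-\|Af\|^2/2}\,\mathbb E\operatorname{sech}(\|Af\|\xi),$$
and similarly for $B$. The expectation decreases in $\|Af\|$, so $R_A/R_B\ge\exp\{(\|Bf\|^2-\|Af\|^2)/2\}$. If $\Delta>0$, take the supremum over such $f$. If $\Delta=0$, the ratio for any nonzero $f$ tends to one as $f$ is scaled to zero. ∎

*Proof of Corollary 2.* The argument uses only (3). Write $\lambda=e^\Delta$ and $\delta=\mathbb E_mS-\mathbb E_mT$. We may assume $\lambda>1$, since (3) remains true when $\lambda$ is increased. Substituting $t=\mathbb E_mT-\delta/(\lambda-1)$ in (3) gives
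$$\operatorname{Var}_mS+\frac\lambda{\lambda-1}\|\delta\|^2\le\lambda\operatorname{Var}_mT.$$
This proves (i), with $K=[0,1]$ for tests.

For (ii), round $T$ to the nearest point $T_h$ of $h\mathbb Z$. Apply (i) to the basis vector $e_{T_h}\in\ell_2(h\mathbb Z)$, with $K$ the set of subprobability vectors. We obtain a $K$-valued statistic $V$ with
$$\sum_a\big(\mathbb E_mV_a-\mathbb P_m(T_h=a)\big)^2\le\lambda-1.$$
Output $a$ with probability $V_a$, and output zero with the remaining probability. At most $|U|/h+2$ grid points lie within $h/2$ of $U$. Summing over them and applying Cauchy–Schwarz proves (ii).

For (iii), use (ii) with $h=r_n(\sqrt{\Delta_n}+1/n)$, and let $\nu$ be the limit law. Exhausting an open interval $O$ by compact subintervals gives $\liminf\mathbb P\{(S_n-t_n)/r_n\in O\}\ge\nu(O)$. The same follows for all open sets, and the portmanteau theorem applies. ∎

### A.5 Proof of Theorem 4

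Round each $Y_i$ at random to a neighboring point of $h\mathbb Z$, preserving its mean. This adds at most $h^2/4$ to its variance, and we choose $h$ so that $\sigma^2+h^2/4+b^2\le\tau^2$. The sample space is now countable, so the model is dominated. By Lemma 11, it suffices to compare Bayes risks for a finitely supported prior. A state specifies $m$, the laws of the $Y_i$, and a target $t\in K$. Posterior means lie in $K$, so Bayes risks are expected posterior variances.

Let $M(J,s)$ be the Bayes risk given $\{Y_i:i\notin J\}$ and $X'_s=sBm+W'_s$. We may assume $M(\emptyset,0)>0$. Then every $M(J,s)$ is positive, because a Gaussian observation does not change the support of the posterior.

Fix an orthonormal basis $e_l$ of the span of the targets, and let $c_l$ be the posterior covariance of $\langle e_l,t\rangle$ and $m$. By (5),
$$\partial_sM(J,s)=-\mathbb E\sum_l\|Bc_l\|^2.$$
For $i\in J$, given the current data, $Y_i$ has variance at most $\tau^2$ and covariance $c_l(z_i)$ with $\langle e_l,t\rangle$. Correcting the posterior mean linearly in $Y_i$ shows that
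$$M(J,s)-M(J\setminus\{i\},s)\ge\tau^{-2}\,\mathbb E\sum_lc_l(z_i)^2.\tag{7}$$

Put $F(q)=\mathbb E_{J_q}\log M\big(J_q,(q-\kappa)/(1-\kappa)\big)$. Russo's formula states that, for any set function $\chi$,
$$\frac d{dq}\mathbb E\,\chi(J_q)=\frac1q\,\mathbb E\sum_{i\in J_q}\{\chi(J_q)-\chi(J_q\setminus\{i\})\}.$$
Combining it with (7) and $\log(x/y)\ge(x-y)/x$ gives
$$-F'(q)\le\mathbb E_{J_q}\Big[\frac1M\,\mathbb E\sum_l\Big\{\frac{\|Bc_l\|^2}{1-\kappa}-\frac1{q\tau^2}\sum_{i\in J_q}c_l(z_i)^2\Big\}\Big].$$
By Lemma 9, $c_l=s_lf_l$ with $f_l\in\mathcal F$ and $\mathbb E\sum_ls_l^2\le M$. The supremum in $\Delta^*$ is nonnegative, so $-F'(q)$ is at most the integrand there. Thus $F(\kappa)\le F(1)+\Delta^*$.

Finally, $F(1)$ is the logarithm of the Bayes risk in $B$, and $F(\kappa)\ge\log M(\emptyset,0)$. ∎

## Appendix B. Asymptotics

### B.1 Proof of Lemma 5

We compare level sets, as in Koltchinskii and Mendelson (2015). Put $\eta=\kappa/5$. For $u\in(2^{-j-1}b,2^{-j}b]$, take a minimal sup-norm net of radius $\eta2^{-j-1}b$. Let $\mathcal E_u$ consist of the sets $\{|g|>u\}$ for $g$ in the net. Then $|\mathcal E_u|\le N(\eta u/2)$, and for each $f\in\mathcal G$ there is an $E\in\mathcal E_u$ with
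$$\{|f|>(1+\eta)u\}\subseteq E\subseteq\{|f|>(1-\eta)u\}.$$
Let $D_u=\max_{E\in\mathcal E_u}(|\mu_n(E)-\mu(E)|-\eta\mu(E))_+$. Then
$$\mu_n\{|f|>(1-\eta)u\}\ge(1-\eta)\,\mu\{|f|>(1+\eta)u\}-D_u,$$
$$(1+\eta)\,\mu\{|f|>(1-\eta)u\}\ge\mu_n\{|f|>(1+\eta)u\}-D_u.$$
Integrate both against $2u\,du$ over $(0,b]$. Both $(1-\eta)^3/(1+\eta)^2$ and $(1-\eta)^2/(1+\eta)^3$ are at least $1-5\eta$, so
$$\Xi_q\le\int_0^b2uD_u\,du.$$

Each $\mu_n(E)$ is binomial. Hence $\mathbb Ee^{\theta(\mu_n(E)-\mu(E))}\le e^{\theta^2\mu(E)}$ for $|\theta|\le1$. Taking $\theta=\pm\eta/2$ gives
$$\log\mathbb Ee^{\eta D_u/2}\le h_n(u):=\log\Big(1+2\sum_{E\in\mathcal E_u:\,P_0(E)>0}e^{-\eta^2\kappa nc_0P_0(E)/4}\Big).$$
For a single distribution, take $P_0=P$ and $c_0=1$. For each $u$ we have $h_n(u)\to0$ and $h_n(u)\le\log(3N(\eta u/2))$. Jensen's inequality, applied to $\eta D_u/2-h_n(u)$ with the probability measure $2u\,du/b^2$, yields
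$$\log\mathbb E\exp\Big(\frac{\eta\,\Xi_q}{2b^2}\Big)\le\frac1{b^2}\int_0^b2u\,h_n(u)\,du.$$
The right side tends to zero by (4) and dominated convergence. ∎

### B.2 Proof of Theorem 3

Put $\kappa=\epsilon/6$, $\tau^2=(1+\kappa)\sigma^2$, and $n_2=n-\lceil\kappa n\rceil$. Let $B$ be the white noise experiment on the closed span of $\mathcal F$ in $L_2(P)$ with
$$\|Bf\|^2=(1-\kappa)^2n_2Pf^2/\tau^2.$$
For large $n$,
$$\frac{n'}{1-\kappa}Pf^2\le\sigma^2\|Bf\|^2\le(1-\kappa)nPf^2.$$
Condition (4) makes $\mathcal F$ uniformly bounded. Let $Z'$ denote the oracle's design, and define
$$\Delta_1=\sup_{f\in\mathcal F}\Big\{\frac1{\sigma^2}\sum_{i\le n'}f(Z_i')^2-\|Bf\|^2\Big\},\qquad\Delta_2=\sup_{f\in\mathcal F}\Big\{\|Bf\|^2-\frac1{\sigma^2}\sum_{i\le n}f(Z_i)^2\Big\}.$$
Lemma 5 with $q=1$ shows that $\mathbb E\Delta_1\to0$ and $\mathbb E\Delta_2\to0$.

*From the oracle to white noise.* Let $T$ be a $K$-valued statistic of the oracle's sample. By (6), for every finitely supported prior, its average risk given $Z'$ is at least $e^{-\Delta_1}r_B(\pi)$. Average over $Z'$, and apply Jensen's inequality and Lemma 11. This gives a $K$-valued statistic $T_B$ of $Y_B$ with
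$$\mathbb E_m\|T_B-t\|^2\le e^{\mathbb E\Delta_1}\,\mathbb E_m\|T-t\|^2\quad\text{for all }m\in\mathcal F,\ t\in H.\tag{8}$$

*Gaussian noise.* Theorem 1 transfers $T_B$ to the realized design. The combined factor $\Lambda=e^{\mathbb E\Delta_1+\Delta_2}$ does not depend on $T$ or $K$, and it tends to one in probability. This proves the first claim of (i). The argument for Corollary 2(ii), with factor $\Lambda$ and $h=2\epsilon r$, gives
$$\alpha\big((1+\epsilon)r;Z\big)\le\alpha^\star_{n'}(r)+\sqrt{(1/\epsilon+2)(\Lambda-1)}.$$
This proves the second.

*A pilot estimate.* For (ii), put $b^2=\kappa^2\sigma^2/10$. Using a finite sup-norm net, partition the design space into finitely many measurable cells, on each of which every $f\in\mathcal F$ varies by at most $b/3$. Discard the cells of probability zero.

Outside an event of exponentially small probability, each remaining cell contains at least $c_1n$ of the first $\lceil\kappa n\rceil$ design points, for some $c_1>0$. Condition on such a design. In each cell, divide these observations into groups of size $\lceil36\sigma^2/b^2\rceil$. Let $\hat m$ be the median of the group means, rounded to a multiple of $b/3$.

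By Chebyshev's inequality, each group mean is within $b/3$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, for large $n$ we have $\|\hat m-m\|_\infty\le b$ with probability at least $1-e^{-c_2n}$. This holds uniformly over $m$ and the noise laws.

*Bounded variance.* The pilot takes countably many values and is independent of the other $n_2$ outcomes given the design. For each value, apply Theorem 4 to those outcomes, with $K$ the unit ball and
$$\mathcal M_{\hat m}=\{m\in\mathcal M:\|m-\hat m\|_\infty\le b\},\qquad\mathcal F_b=\{f\in\mathcal F:\|f\|_\infty\le b\}.$$
These sets satisfy $\mathcal M_{\hat m}-\mathcal M_{\hat m}\subseteq2\mathcal F_b$. The loss is at most four when the pilot fails. Writing $R_B$ for the minimax risk over $\mathcal M$ in $B$, we obtain for large $n$
$$\mathbb E\,\bar R(Z)\le\big(\mathbb Ee^{\Delta^*}\big)R_B+e^{-cn}.\tag{9}$$

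Let $\Xi_q$ be as in Lemma 5, for the class $\mathcal F_b$ and sample size $n_2$. The supremum in the definition of $\Delta^*$ is at most
$$\frac{\Xi_q}{q\tau^2}\le\frac{\Xi_q}{\kappa\sigma^2}=\frac{\kappa\,\Xi_q}{10b^2}.$$
Jensen's inequality and Lemma 5 give $\mathbb Ee^{\Delta^*}\to1$. By (8), $R_B\le e^{\mathbb E\Delta_1}R^\star_{n'}$, and (ii) follows.

The distribution $P$ entered the constants only through Lemma 5 and the probabilities of the cells. This gives the stated uniformity. ∎

### B.3 Proof of Theorem 6

The covering number of the box is $N(u)=\prod_j\lceil a_j/u\rceil$. The integral in (4) is therefore $\sum_ja_j^2$ times the finite positive constant $\int_0^1u\log\lceil1/u\rceil\,du$.

Suppose the sum diverges. Choose disjoint finite sets $\mathcal J_l\subset\{2,3,\dots\}$ and numbers $0\le v_j\le\min(a_j,1/l)$ with $\sum_{j\in\mathcal J_l}v_j^2=l^3$. Put $\lambda_l=l^{-2}$ and $P(X=j)=\lambda_l/n_l$ for $j\in\mathcal J_l$. Take $n_l\ge|\mathcal J_l|$ increasing so quickly that $\sum_l|\mathcal J_l|\sqrt{\lambda_l/n_l}\le1$, and give the remaining mass to $j=1$.

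Then $\sum_j\sqrt{P(X=j)}<\infty$. On a countable space this makes every uniformly bounded class Donsker, by the Borisov–Durst theorem (Dudley, 1999, Section 7.3). This proves (i).

Let $\psi_l(m)=\sum_{j\in\mathcal J_l}v_j\beta_j$. The inverse propensity weighted estimator
$$\sum_{i\le n_l:\,X_i\in\mathcal J_l}\frac{v_{X_i}W_iY_i}{\lambda_l\,e(X_i)}$$
is unbiased. Its variance is at most $4(1+\sigma^2)l^3/\lambda_l=O(l^5)$, which proves (ii).

For (iii) we correlate the propensity score with the regression function, following the idea of Robins and Ritov (1997). Under each of two priors, let $e(j)$ be $1/4$ or $3/4$ with equal probability, independently over $j\in\mathcal J_l$, and let it be $1/2$ elsewhere. Under the first prior, $\beta=0$. Under the second, $\beta$ vanishes outside $\mathcal J_l$, and on $\mathcal J_l$
$$\beta_j=v_j\ \text{ if }e(j)=1/4,\qquad\beta_j=-v_j/3\ \text{ if }e(j)=3/4.$$
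Under the second prior, $\psi_l$ has mean $l^3/3$ and variance at most $l^3$. It therefore exceeds $l^3/4$ with probability tending to one.

Given the counts $N_j=\#\{i:X_i=j\}$, the cells are independent. We bound the Kullback–Leibler divergence of the second mixture from the first in each cell.

- If $N_j=1$, the treatment has the same law under both priors. Given $W=1$, the second prior gives $\beta_j$ mean $\frac14v_j-\frac34\cdot\frac13v_j=0$. With $\beta_j'$ an independent copy under this conditional law, the $\chi^2$-divergence of the outcome is $\mathbb Ee^{\beta_j\beta_j'/\sigma^2}-1\le Cv_j^4$.
- If $N_j\ge2$, revealing $e(j)$ bounds the divergence by $N_jv_j^2/(2\sigma^2)$.

We have $\mathbb EN_j=L\lambda_l$ and $\mathbb E[N_j1\{N_j\ge2\}]\le L^2\lambda_l^2$. The total divergence is thus
$$O\Big(L\lambda_l\sum_{j\in\mathcal J_l}v_j^4+L^2\lambda_l^2\,l^3\Big)=O(L^2/l)\to0.$$
No test separates the mixtures asymptotically. Thresholding an estimator at $l^3/8$ shows that its worst-case mean squared error is at least $(\frac12-o(1))(l^3/8)^2$. ∎

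Dividing $\psi_l$ by $|\mathcal J_l|\le n_l$ makes it bounded by one and leaves the lower bound far above $e^{-cn_l}$. The example therefore contradicts the uniform conclusion of Theorem 3(ii).

### B.4 Proof of Proposition 7

*Entropy.* For small $u$, split the frequencies at $u^{-1/d}$ and $1/u$. The low frequencies span a space of dimension $O(1/u)$ and contribute entropy $O(u^{-1}\log(1/u))$. The high frequencies contribute a function of sup-norm at most $u$.

The middle part lies in $O(u^{1/d})$ times the absolutely convex hull of $O(u^{-d})$ sines and cosines. Following Maurey, approximate it by an average of $k$ random draws from these functions. Hoeffding's inequality on a grid of size polynomial in $1/u$ shows that some such average has sup-norm error $O(u^{1/d}\sqrt{\log(1/u)/k}+u)$. Taking $k\asymp u^{2/d-2}\log(1/u)$ gives
$$\log N(u)\lesssim u^{-1}\log(1/u)+u^{2/d-2}\log^2(1/u),$$
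so (4) holds.

*No simulation.* For a small constant $c_d>0$, the functions
$$m_j(z)=\sqrt{2/n}\,\cos(2\pi j\cdot z),\qquad j\in\{1,\dots,\lfloor c_d\sqrt n\rfloor\}^d,$$
belong to $\mathcal F$. There are $k\asymp n^{d/2}$ of them, and the vectors $B_nm_j$ are orthonormal. Let $A$ be the regression experiment, so that $\|Am_j\|^2\le2L$. The likelihood ratios
$$\ell_j(y)=\exp\{\langle Am_j,y\rangle-\|Am_j\|^2/2\}$$
satisfy $\mathbb E_0\ell_j^2\le e^{2L}$.

Suppose a kernel has total variation error at most $\delta$ at zero and at every $m_j$. Let $s_j$ be the sign of its output in direction $B_nm_j$. The sign of an $N(1,1)$ variable has mean above $2/3$, so
$$\mathbb E_0[\ell_js_j]=\mathbb E_{m_j}s_j\ge2/3-2\delta.$$
With $C=3e^{2L}$ we have $\mathbb E_0(\ell_j-C)_+\le1/3$. Writing $\min(\ell_j,C)=\int_0^C1\{\ell_j>v\}\,dv$ and averaging over $j$ gives
$$\tfrac13-2\delta\le C\,\mathbb E_0\sup_{y,\;v>0}\frac1k\sum_{j:\,\ell_j(y)>v}s_j.$$

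The index sets in the supremum are positivity sets of a vector space of dimension at most $Ln+2$, so their VC dimension is at most $Ln+2$. For independent fair signs, the expected supremum is therefore $O(\sqrt{Ln/k})$, which tends to zero since $d\ge3$. The supremum lies in $[0,1]$, and under $m=0$ the law of $(s_j)$ is within $\delta$ of that of fair signs. Hence $1/3-2\delta\le C\delta+o(1)$, and $\delta$ is bounded away from zero. ∎
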